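# Recovering signals from saturated data: a sharp threshold for every scale-invariant signal set

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping destroys amplitude information, so clipped Gaussian measurements of a cone of signals can be inverted only within some radius. Sechaud, Jacques, Abry and Tachella proved injectivity for cones of low box-counting dimension when this radius is below half the clipping level. We give necessary and sufficient conditions for an arbitrary cone and an arbitrary radius. The expected number of unsaturated measurements must exceed a single quantity, which we determine up to absolute constants. The transition is sharp whenever this quantity is large compared with the dimension. As consequences, we find the asymptotically best radius under the assumptions of Sechaud et al., and the exact asymptotic radius of every fixed cone with infinitely many rays.

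## 1 Introduction

A sensor with limited range is modeled by the forward equation
$$y=\eta(Ax),\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $\eta$ clips each coordinate to $[-\mu,\mu]$. We take $A$ with independent $\mathcal N(0,1)$ entries. The signal belongs to a cone $\mathcal X\subset\mathbb R^n$, meaning that $t\mathcal X=\mathcal X$ for all $t>0$. Since very large signals saturate every measurement, recovery is possible only on a bounded part $\mathcal X_R=\{x\in\mathcal X:\|x\|<R\}$.

Let $S$ be the set of unit vectors of $\mathcal X$, $N(r)$ its covering number and $\dim(S)$ its upper box-counting dimension. Sechaud et al. (2026, Theorem 1) assume that, for some $\epsilon^*\in(0,1/2)$,
$$\dim(S)<k,\qquad N(r)\le r^{-k}\quad\text{for all }r<\epsilon^*.\tag{2}$$
Their theorem states that $\eta\circ A$ is injective on $\mathcal X_R$ with probability at least $1-12e^{-Cm}$ if
$$m\ge k\log(1/\epsilon^*)\qquad\text{and}\qquad R<\mu\Big(\frac12-\frac{k+1}{m}\Big).\tag{3}$$
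This radius stays below $\mu/2$ however many measurements are taken, so fewer than 5% of them saturate on average. Larger radii are known to be admissible for subspaces and sparse vectors, up to unspecified constants (Abdalla et al., 2025).

This paper makes three contributions.

- For every cone and every radius, we identify a threshold for injectivity, prove exponential bounds on both sides of it, and compute it up to absolute constants (Theorem 1).
- Under (2), we find the best possible replacement for the radius in (3) as $m/k\to\infty$, including its leading constant (Theorem 2).
- For every fixed cone with infinitely many rays, we show that the largest radius of injectivity is asymptotic to $\sqrt{2/\pi}\,\mu m/\log N(1/m)$ (Theorem 3).

Section 2 discusses earlier work, Section 3 presents the results, and Section 4 concludes. The main proofs are in the appendices.

## 2 Related work

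### 2.1 Recovery guarantees under saturation

Foucart and Needham (2016) recover sparse vectors of moderate norm from saturated Gaussian measurements. Alharbi et al. (2025) study injectivity on a ball through frame theory.

The closest results for heavy saturation are those of Abdalla et al. (2025). Write $\lambda=\mu/R\le1/2$. For rows uniform on the sphere of radius $\sqrt n$, they prove that $m\gtrsim\lambda^{-1}\log(1/\lambda)\,n$ gives stable recovery on the ball of $\mathbb R^n$. For $s$-sparse vectors they require $m\gtrsim\lambda^{-1}\log(1/\lambda)\,s\log(en/s)$, and they also treat effectively sparse vectors. We consider injectivity only, but cover all cones and prove converses for each of them.

### 2.2 Tessellations and small ball probabilities

Covering numbers and local Gaussian widths appear together in the bounds for hyperplane tessellations of Oymak and Recht (2015) and Dirksen et al. (2022). The latter also obtain lower bounds for convex bodies from the Dvoretzky–Milman theorem. Our net argument follows these works, and our width lower bound adapts their idea of pushing the rows closest to zero.

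Kuelbs and Li (1993) relate Gaussian small ball probabilities to entropy, and Mourtada (2026) characterizes them through entropy and local widths. Lemma 4 is an estimate of this type. We prove it directly because its prefactor matters.

### 2.3 Random coverings and sharp thresholds

Aldous (1991, 2016) studies the concentration of covering times through the last uncovered set and the martingale of the expected remaining time. We use both ideas. Sharp thresholds for the related perceptron model on the discrete cube are due to Xu (2021) and Nakajima and Sun (2023).

We also use two classical devices: strengthening a second moment bound by concentration (Frieze, 1990), and random deletion (Clarkson and Shor, 1989). Our comparison of zones of different widths is in the spirit of Huffer and Shepp (1987).

## 3 Analysis for signal recovery

### 3.1 Problem formulation

Throughout, $S\neq\emptyset$, $d=\dim(S)$ and $\lambda=\mu/R$. Norms are Euclidean, balls $B(z,r)$ are closed, and $\mathbb S$ is the unit sphere. The letters $c,C$ denote positive absolute constants that may change from line to line. For $g\sim\mathcal N(0,1)$, put
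$$p=p(\lambda)=\mathbb P(|g|\le\lambda),\qquad I(\lambda)=-\log(1-p(\lambda)).$$
A signal of norm $R$ has $mp$ unsaturated measurements on average. We study
$$F(m,R)=\mathbb P(\eta\circ A\text{ is not injective on }\mathcal X_R)$$
and the random radius $R_m^*=\sup\{R\ge0:\eta\circ A\text{ is injective on }\mathcal X_R\}$. For nonmeasurable events, upper bounds refer to outer probability and lower bounds to inner probability.

**Definition 1 (Complexity at scale $r$).** The Gaussian width of a bounded set $V$ is $w(V)=\mathbb E\sup_{v\in V}\langle a,v\rangle$, where $a$ is a standard Gaussian vector. For nonempty $U\subset\mathbb S$, let $N_U(r)$ be the least number of balls of radius $r$ centered in $U$ that cover $U$. Set
$$\omega_U(r)=\sup_{z\in U}w(U\cap B(z,r)),\qquad H_U(r)=\log N_U(r)+\frac{\omega_U(r)^2}{r^2}.$$
We omit the subscript when $U=S$. Thus $d=\limsup_{r\to0}\log N(r)/\log(1/r)$.

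Extend the rows of $A$ to an infinite independent Gaussian sequence $a_1,a_2,\dots$. Each row defines a *zone* $Z_i=\{x\in\mathbb S:|\langle a_i,x\rangle|\le\lambda\}$.

**Definition 2 (Saturation entropy).** For $U\subset\mathbb S$, let
$$T(U)=\min\{t\ge0:U\subset Z_1\cup\dots\cup Z_t\},\qquad \mathcal E_\lambda(U)=p(\lambda)\,\mathbb E\,T(U).$$
We write $T=T(S)$ and $\mathcal E_\lambda=\mathcal E_\lambda(S)$.

Covering a set by finitely many zones is a closed condition on the rows, so these quantities are measurable. Covering one point takes time $1/p$ on average, so $\mathcal E_\lambda\ge1$.

**Proposition 1.** For every $\alpha\in(0,1/2)$,
$$\mathbb P(T>m)\le F(m,R)\le\alpha^{-2d-1}\Big(e^{-\alpha m/3}+\mathbb P\big(T>(1-2\alpha)m\big)\Big).$$

*Proof.* If $T>m$, some $x\in S$ has $|\langle a_i,x\rangle|>\lambda$ for all $i\le m$. Then $\eta(tAx)$ is constant for $t$ slightly below $R$. This proves the first inequality.

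Let $\ell=\lfloor2d\rfloor+2$. By Lemma 1 in Appendix A, almost surely every submatrix of $A$ with $\ell$ rows is injective on $\mathcal X$. Suppose that each point of $S$ lies in at least $\ell$ of the first $m$ zones. Then each nonzero $x\in\mathcal X_R$ has $\ell$ rows with $|\langle a_i,x\rangle|<\mu$. If $u\in\mathcal X$ and $\eta(Au)=\eta(Ax)$, then $Au$ and $Ax$ agree on those rows, so $u=x$.

Hence $F(m,R)$ is at most the probability that some point of $S$ lies in at most $\ell-1$ of the zones. Delete each zone independently with probability $\alpha$. On that event, the remaining zones fail to cover $S$ with conditional probability at least $\alpha^{\ell-1}\ge\alpha^{2d+1}$.

By Chernoff's bound, more than $2\alpha m$ zones are deleted with probability at most $e^{-\alpha m/3}$. The deletions are independent of $A$, so the remaining zones fail to cover $S$ with probability at most $e^{-\alpha m/3}+\mathbb P(T>(1-2\alpha)m)$. ∎

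### 3.2 Signal recovery

**Theorem 1.** Let $\mathcal X$ be any cone, $R>0$ and $\varepsilon\in(0,1)$.

(a) If $mp\ge(1+\varepsilon)\mathcal E_\lambda$, then
$$F(m,R)\le2(8/\varepsilon)^{2d+1}e^{-c\varepsilon^2mp}.$$

(b) If $mp\le(1-\varepsilon)\mathcal E_\lambda$, then
$$F(m,R)\ge1-e^{-c\varepsilon^2\mathcal E_\lambda}.$$

(c) The threshold satisfies
$$c\,(1+H(\lambda))\le\mathcal E_\lambda\le C\,(1+H(\lambda)).$$

(d) The function $\lambda\mapsto\mathcal E_\lambda$ is nonincreasing.

Along any sequence of cones and radii with $H(\lambda)/(d+1)\to\infty$, the probability of injectivity therefore jumps from $0$ to $1$ at $m=(1+o(1))\mathcal E_\lambda/p$. For $R\ge\mu$, this number has order
$$\frac R\mu\Big(1+\log N\big(\tfrac\mu R\big)\Big)+\Big(\frac R\mu\Big)^3\omega\big(\tfrac\mu R\big)^2 .$$
No convexity, smoothness or bound of the form (2) is assumed. Part (d) turns the threshold in $m$ into a threshold in $R$.

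**Corollary 1.1.** Suppose that $m\ge C(1+w(S)^2)$, and let $\bar\lambda=\inf\{\lambda>0:mp(\lambda)\ge\mathcal E_\lambda\}$. For $\varepsilon\in(0,1)$, with probability at least $1-(C/\varepsilon)^{2d+1}e^{-c\varepsilon^2m\bar\lambda}$,
$$(1-\varepsilon)\bar\lambda\le\mu/R_m^*\le(1+\varepsilon)\bar\lambda .$$

Theorem 1 is proved in Appendix A. We first show that a set which takes long to cover is exponentially unlikely to fit inside one zone. It follows that one zone rarely shortens the expected remaining covering time by much, so $T$ concentrates. Concentration then turns exponentially small lower bounds on $\mathbb P(T>m)$ into lower bounds on $\mathcal E_\lambda$.

**Example 1.** Let $\mathcal X$ be the $s$-sparse vectors, with $2\le s\le n$, and let $\lambda\le1$. The usual covering and packing estimates, Dudley's inequality and Lemma 2(i) give $H(\lambda)\asymp s\log(en/(s\lambda))$. Since $d=s-1$,
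$$m\asymp\lambda^{-1}s\,\big(\log(en/s)+\log(1/\lambda)\big)$$
measurements are necessary and sufficient for injectivity. The two logarithms add, whereas they multiply in the sufficient condition of Abdalla et al. (2025). The transition is sharp when $n/(s\lambda)\to\infty$, even at a fixed radius.

**Example 2.** Let $S=\{\sqrt{1-\beta^2}\,e_1+\beta e_j:2\le j\le n\}$, with $n\ge3$ and $0<2\beta\le\lambda\le1$. Then $d=0$, $N(\lambda)=1$ and $\omega(\lambda)\asymp\beta\sqrt{\log n}$. The threshold has order $\lambda^{-1}+\lambda^{-3}\beta^2\log n$, so the width term cannot be omitted.

**Remark 1.** Some dependence on $d$ is needed in (a). A sufficiently narrow circular cone in $\mathbb R^{d+1}$ has $\mathcal E_\lambda\le C$. Yet injectivity near a fixed interior point almost surely requires $d+1$ unsaturated rows.

### 3.3 Optimal radius under a box-counting assumption

We now return to the setting of Sechaud et al.

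**Theorem 2.** For every $\varepsilon\in(0,1/10)$ there is $K_\varepsilon$ with the following property. Let $k\ge1$, $\epsilon^*\in(0,1/2)$, $m\ge k\log(1/\epsilon^*)$ and $m\ge K_\varepsilon k$. Define $L$ and $R_0$ by
$$L=k\log\max\{1/\epsilon^*,\,m/k\},\qquad\mathbb P(R_0|g|>\mu)=e^{-L/m}.$$

(a) Every cone satisfying (2) has $F\big(m,R_0/(1+\varepsilon)\big)\le e^{-\varepsilon L/50}$.

(b) Some cone satisfying (2), in a suitable $\mathbb R^n$, has $F\big(m,R_0/(1-\varepsilon)\big)\ge1-e^{-c\varepsilon^2L}$.

Since $L\le m$ and $I(\lambda)\ge\sqrt{2/\pi}\,\lambda$, we have
$$R_0\ge\mu\max\Big\{1.11,\ \sqrt{\tfrac2\pi}\,\frac mL\Big\},$$
and $R_0\sim\sqrt{2/\pi}\,\mu m/L$ when $L/m\to0$. For fixed $\epsilon^*$ and $m/k\to\infty$, the radius $\mu/2$ in (3) is thus replaced by
$$(1-o(1))\sqrt{\frac2\pi}\;\frac{\mu m}{k\log(m/k)},$$
and the constant is optimal.

Theorem 2 concerns the worst cone in a class. For an individual cone, the covering numbers give the exact answer.

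**Theorem 3.** Fix a cone for which $S$ is infinite. Then $\mathcal E_\lambda\sim\log N(\lambda)$ as $\lambda\to0$, and
$$\frac{R_m^*\log N(1/m)}{\mu m}\longrightarrow\sqrt{\frac2\pi}\qquad\text{in probability as }m\to\infty.$$

In particular, if $\log N(r)/\log(1/r)\to d>0$, then $R_m^*\sim\sqrt{2/\pi}\,\mu m/(d\log m)$, whether $S$ is a manifold or a fractal. Corollary 1.1 and Theorems 2 and 3 are proved in Appendix B.

## 4 Conclusion

When the complexity of a cone at scale $\mu/R$ dominates its dimension, clipped Gaussian measurements become injective, to first order, as soon as no signal is fully saturated. We located this transition for every cone and obtained its exact constant under box-counting assumptions.

The exact constant is not determined when $d$ is comparable to $\mathcal E_\lambda$ or larger. In particular, we do not sharpen (3) when $m$ is a small multiple of $k$. Stability under noise and efficient reconstruction are also not addressed.

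## References

- P. Abdalla, D. Freeman, J. P. G. Ramos, M. A. Taylor. On sharp stable recovery from clipped and folded measurements. arXiv:2506.20054, 2025.
- D. Aldous. Threshold limits for cover times. *J. Theoret. Probab.* 4, 1991.
- D. Aldous. Weak concentration for first passage percolation times, graph coverage times, and general increasing set-valued processes. *ALEA* 13, 2016.
- W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson, N. L. Randrianarivony. Declipping and the recovery of vectors from saturated measurements. *J. Fourier Anal. Appl.* 31, 2025.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- S. Dirksen, S. Mendelson, A. Stollenwerk. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204, 2022.
- S. Foucart, T. Needham. Sparse recovery from saturated measurements. *Information and Inference*, 2016.
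- A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
- F. Huffer, L. Shepp. On the probability of covering the circle by random arcs. *J. Appl. Probab.* 24, 1987.
- J. Kuelbs, W. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116, 1993.
- R. Latała, K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27, 1999.
- J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.
- S. Nakajima, N. Sun. Sharp threshold sequence and universality for Ising perceptron models. *SODA*, 2023.
- S. Oymak, B. Recht. Near-optimal bounds for binary embeddings of arbitrary sets. arXiv:1512.04433, 2015.
- T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.
- V. Sechaud, L. Jacques, P. Abry, J. Tachella. Learning to reconstruct from saturated data: audio declipping and high-dynamic range imaging. arXiv:2602.22279, 2026.
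- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- C. Xu. Sharp threshold for the Ising perceptron model. *Ann. Probab.* 49, 2021.

## A Appendix: Proof of Theorem 1

We collect some tools, bound the covering time from above, and estimate the probability that one zone contains a given set. These estimates give concentration, and with it parts (a) and (b). We then finish (c) and prove (d). Below, $Z$ is a fresh zone with Gaussian normal vector $a$.

### A.1 Tools

We use the following results. For (G1)–(G3), see Vershynin (2018).

- **(G1) Concentration.** A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u\ge0$ with probability at most $e^{-u^2/(2b^2)}$. The same holds for the lower tail.
- **(G2) Chevet–Gordon, combined with (G1).** If $V\subset B(0,r)$ and $G$ is a standard Gaussian matrix with $j$ rows, then $\sup_{v\in V}\|Gv\|\le w(V)+r\sqrt j+r\sqrt{2u}$ with probability at least $1-e^{-u}$.
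- **(G3) Sudakov and Dudley.** An $r$-separated set $V$ satisfies $r\sqrt{\log|V|}\le Cw(V)$. Also $\omega_U(r)\le C\int_0^r\sqrt{\log N_U(t)}\,dt$.
- **(G4) Šidák (1967).** Centered jointly Gaussian variables satisfy $\mathbb P(|\zeta_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|\zeta_i|\le t_i)$.
- **(G5) Latała and Oleszkiewicz (1999).** If a closed symmetric convex set $K$ has standard Gaussian measure $p(b)$, then $tK$ has measure at least $p(tb)$ for all $t\ge1$.

We have $p(\lambda)\le\min\{\lambda,I(\lambda)\}$. The function $I$ is convex, with $I(0)=0$, $I'(0)=\sqrt{2/\pi}$ and $I'(1)<2I'(0)$. For $\lambda\le1$, we have $\lambda/2\le p(\lambda)\le3/4$.

The first lemma is the conic form of the embedding argument of Sauer et al. (1991).

**Lemma 1.** A standard Gaussian matrix $G$ with $\ell>2d+1$ rows is almost surely injective on $\mathcal X$.

*Proof.* Every difference of two elements of $\mathcal X$ is a multiple of an element of $D=\{y-tz:y,z\in S,\ 0\le t\le1\}$. Choose $d'>d$ with $2d'+1<\ell$. For small $r$, the set $D$ is covered by $O(r^{-2d'-1})$ balls of radius $3r$.

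Fix an integer $M\ge1$ and let $r<1/(6M)$. Suppose that $\|G\|\le M$ and that $Gv=0$ for some $v\in D$ with $\|v\|\ge1/M$. Then some center $v'$ has $\|v'\|\ge1/(2M)$ and $\|Gv'\|\le3Mr$. For each such center this has probability $O(r^\ell)$. Take a union bound, let $r\to0$, and then take the union over $M$. ∎

**Lemma 2.** Let $U\subset\mathbb S$ be nonempty and $r>0$.

(i) If $0<\delta r\le r'\le r$, then $H_U(r')\le C_\delta H_U(r)$, where $C_\delta$ depends only on $\delta$.

(ii) Let $z\in U$, let $\emptyset\ne W\subset U\cap B(z,r)$, and let $\Pi$ be the orthogonal projection onto $z^\perp$. Then $\Pi W\subset B(0,r)$ and $w(W)-r\le w(\Pi W)\le w(W)$.

(iii) There is $V\subset U$ with $|V|\ge N_U(r)/2$ such that distinct $x,y\in V$ satisfy $\|x\pm y\|>r/2$ and $\operatorname{dist}(y,\mathbb Rx)>r/3$.

*Proof.* (i) A maximal $r'$-separated subset of $U$ is an $r'$-net. By (G3), each ball of an optimal $r$-cover contains at most $\exp(C\omega_U(r)^2/r'^2)$ of its points. Moreover $\omega_U(r')\le\omega_U(r)$.

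(ii) We have $\Pi x=\Pi(x-z)$ and $\langle a,x-z\rangle\le\langle a,\Pi x\rangle+r|\langle a,z\rangle|$ for $x\in W$. This gives the inclusion and the lower bound. The upper bound is Jensen's inequality, conditionally on $\Pi a$.

(iii) Take a maximal subset with pairwise distances greater than $r$. It has at least $N_U(r)$ points. Each of its points $x$ has at most one partner $y$ with $\|x+y\|\le r/2$. Remove one point from each such pair. For two remaining points,
$$\operatorname{dist}(y,\mathbb Rx)^2=\tfrac14\|x-y\|^2\|x+y\|^2\ge r^2/8,$$
because one of the two squared norms is at least $2$. ∎

### A.2 Upper bound on the covering time

**Lemma 3.** For each $\varepsilon\in(0,1/2]$ there is $\delta=\delta(\varepsilon)\in(0,1)$ with the following property. If $\lambda\le1$, $0<r\le\delta\lambda$ and $\omega_U(r)^2\le\delta^2\lambda^2mI(\lambda)$, then
$$\mathbb P(T(U)>m)\le2N_U(r)\,e^{-(1-\varepsilon)mI(\lambda)}.$$

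*Proof.* Assume $m\ge1$, and set
$$s=mI(\lambda),\quad t=\Big(1-\frac\varepsilon6\Big)\lambda,\quad\zeta=\frac\varepsilon{12},\quad\tau=\frac{\varepsilon}{3\log(1/\zeta)},\quad j=\lceil\tau s\rceil,\quad\delta=\frac{\varepsilon\sqrt\tau}{24}.$$
The bounds on $I'$ give $I(t)\ge(1-\varepsilon/3)I(\lambda)$.

Fix a center $z$ of an optimal $r$-cover, and let $Y$ count the indices $i\le m$ with $|\langle a_i,z\rangle|\le t$. Since $p(t)/(1-p(t))\le4I(\lambda)$,
$$\mathbb P(Y<j)\le\zeta^{-\tau s}\,\mathbb E\zeta^Y\le\exp\big(\varepsilon s/3-mI(t)+4\zeta s\big)\le e^{-(1-\varepsilon)s}.$$

If $Y\ge j$, let $J$ consist of the first $j$ of these indices, and let $A_J$ be the corresponding submatrix. The set $J$ depends only on $Az$, which is independent of $A\Pi$. By (G2) and Lemma 2(ii), with conditional probability at least $1-e^{-s}$, every $x\in U\cap B(z,r)$ satisfies
$$\|A_J\Pi x\|\le\omega_U(r)+r\sqrt j+r\sqrt{2s}\le4\delta\lambda\sqrt{j/\tau}=(\lambda-t)\sqrt j.$$
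Then some $i\in J$ has $|\langle a_i,\Pi x\rangle|\le\lambda-t$. As $x=\langle x,z\rangle z+\Pi x$, this gives $x\in Z_i$. A union bound over $z$ finishes the proof. ∎

Take $r=\delta\lambda$. The lemma applies to all $m\ge H_U(r)/((1-\varepsilon)I(\lambda))$, and its bounds sum to at most $C/I(\lambda)$ over these $m$. Since $p\le I(\lambda)$,
$$\mathcal E_\lambda(U)\le\frac{H_U(\delta(\varepsilon)\lambda)}{1-\varepsilon}+C\qquad(\lambda\le1).\tag{4}$$
We deduce that, for all $\lambda>0$ and all nonempty $U\subset\mathbb S$,
$$\mathcal E_\lambda(U)\le C(1+H_U(\lambda)).\tag{5}$$

- For $\lambda\le1$, use (4) with $\varepsilon=1/2$ and Lemma 2(i).
- For $1<\lambda<3$, wider zones cover sooner, so $\mathcal E_\lambda(U)\le2\mathcal E_1(U)$. Apply the first case and Lemma 2(i).
- For $\lambda\ge3$, we have $H_U(\lambda)=w(U)^2/\lambda^2$. If $m\ge9H_U(\lambda)$, an uncovered point satisfies $\|Ax\|>\lambda\sqrt m\ge w(U)+2\sqrt m$. Thus $\mathbb P(T(U)>m)\le e^{-m/2}$ by (G2), and we sum over $m$.

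This proves the upper bound in (c), and shows that all covering times have finite mean.

### A.3 Covering by a single zone

**Lemma 4.** For every nonempty $U\subset\mathbb S$,
$$\mathbb P(U\subset Z)\le3p\,e^{-H_U(16\lambda)/8}\le Cp\,e^{-c\mathcal E_\lambda(U)}.$$

*Proof.* The second inequality follows from (5) and Lemma 2(i). For the first, put $r=16\lambda$. We treat the two terms of $H_U(r)$ separately.

*Width.* Let $z\in U$ and $W=U\cap B(z,r)$. If $U\subset Z$, then $|\langle a,z\rangle|\le\lambda$ and $\sup_{x\in W}\langle a,\Pi x\rangle\le2\lambda\le r$. These two events are independent. By (G1) and Lemma 2(ii),
$$\mathbb P(U\subset Z)\le p\exp\big(-\tfrac12(w(W)/r-2)_+^2\big).$$
Using $(u-2)_+^2\ge u^2/2-4$ for $u\ge0$ and optimizing over $z$, we get
$$\mathbb P(U\subset Z)\le e^2p\,e^{-\omega_U(r)^2/(4r^2)}.\tag{6}$$

*Entropy.* Take $V$ from Lemma 2(iii). We claim that
$$\mathbb P(V\subset Z)\le p\,|V|^{-1/4}.\tag{7}$$
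Assume $|V|\ge2$ and fix $x_1\in V$. Zones are symmetric, so we may change signs to ensure that $\langle x,x_1\rangle\ge0$ on $V$.

For $j\ge2$, choose $x_j\in V$ at maximal distance $\rho_j$ from $\operatorname{span}(x_1,\dots,x_{j-1})$. Let $J$ be the last index with $\rho_J>2\lambda$. Since $\rho_2>r/3$, we have $J\ge2$. Let $f_1,\dots,f_J$ be the Gram–Schmidt basis of $x_1,\dots,x_J$. Put $b_j=\rho_j/(2\lambda)>1$ for $2\le j\le J$, and $b_1=b_2$.

Given $\langle a,f_i\rangle$ for $i<j$, the variable $\langle a,x_j\rangle$ is Gaussian with standard deviation $\rho_j$. Therefore
$$\mathbb P(V\subset Z)\le p\prod_{j=2}^J\frac\lambda{\rho_j}=p\prod_{j=2}^J(2b_j)^{-1}.\tag{8}$$

Map $x\in V$ to $y\in\mathbb R^J$ by $y_j=\langle x-x_1,f_j\rangle/(2\lambda)$. Points of $V$ are more than $8\lambda$ apart and lie within $2\lambda$ of $\operatorname{span}(f_1,\dots,f_J)$. Their images are thus more than $2$ apart.

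The greedy choice gives $\sum_{i\ge j}y_i^2\le b_j^2$ for $j\ge2$. Also $|y_1|\le b_1$, since $1-\langle x,x_1\rangle\le1-\langle x,x_1\rangle^2\le\rho_2^2\le\rho_2$. Grouping the indices $j\ge2$ according to $2^q\le b_j<2^{q+1}$, we obtain
$$\sum_{j=1}^J\frac{y_j^2}{b_j^4}\le1+\sum_{q\ge0}\frac{4^{q+1}}{16^q}<9.$$
Let $O$ be the ellipsoid with semi-axes $b_j^2$. It contains the unit ball, so the disjoint unit balls around the images lie in $4O$. Comparing volumes gives
$$|V|\le\prod_{j=1}^J4b_j^2\le\prod_{j=2}^J(2b_j)^4.$$
With (8), this proves (7).

Finally, take the geometric mean of (6) and (7), and use $|V|\ge N_U(r)/2$ and $2^{1/8}e<3$. ∎

### A.4 Concentration and proof of (a) and (b)

Fix a nonempty $U\subset\mathbb S$ and write $U_t=U\setminus(Z_1\cup\dots\cup Z_t)$. For a fixed closed set $\Gamma$, the time
$$\tau=\min\{t\ge0:U_t\subset\Gamma\}=T(U\setminus\Gamma)$$
is a stopping time. The difference $T(U)-\tau$ is the time that later zones need to cover $U_\tau$. The strong Markov property gives
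$$\mathcal E_\lambda(U)-\mathcal E_\lambda(U\setminus\Gamma)=\mathbb E\,\mathcal E_\lambda(U_\tau).\tag{9}$$
Conditioning on the first zone gives
$$\mathbb E\big[\mathcal E_\lambda(U)-\mathcal E_\lambda(U\setminus Z)\big]=p.\tag{10}$$

**Lemma 5.** Write $\mathcal E=\mathcal E_\lambda$. Then
$$\mathbb P(pT\le y)\le e^{-c(\mathcal E-y)^2/\mathcal E}\quad(0\le y\le\mathcal E),\qquad\mathbb P(pT\ge y)\le e^{-c(y-\mathcal E)^2/y}\quad(y\ge\mathcal E).$$

*Proof.* Apply (9) with $\Gamma=Z$, independent of $(Z_i)$. Put
$$\Delta=\mathcal E_\lambda(U)-\mathcal E_\lambda(U\setminus Z),\qquad X=\mathcal E_\lambda(U_\tau).$$
Then $\Delta=\mathbb E[X\mid Z]$, and $\mathbb EX=p$ by (10).

For $0\le u<\mathcal E_\lambda(U)$, let $\sigma$ be the last $t$ with $\mathcal E_\lambda(U_t)>u$. The sets $U_t$ decrease, so
$$X>u\iff\tau\le\sigma\iff U_\sigma\subset Z.$$
The set $U_\sigma$ is nonempty and independent of $Z$. Lemma 4 therefore gives
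$$\mathbb P(X>u)\le Cp\,e^{-cu}.$$
This also holds for $u\ge\mathcal E_\lambda(U)$, where the probability is zero.

Use Jensen's inequality and $e^v\le1+v+v^2e^{|v|}$. For a large absolute constant $C_1$ and all $|\theta|\le1/C_1$,
$$\mathbb Ee^{\theta\Delta}\le\mathbb Ee^{\theta X}\le\exp\big((\theta+C_1\theta^2)p\big).$$
This holds for every nonempty $U$, in particular for each uncovered set $S_t$ with $t<T$. Hence
$$\exp\Big(\theta\big(\mathcal E-\mathcal E_\lambda(S_t)\big)-(\theta+C_1\theta^2)\,p\min(t,T)\Big)$$
is a supermartingale. By Fatou's lemma,
$$\mathbb E\exp\big(\theta\mathcal E-(\theta+C_1\theta^2)pT\big)\le1.$$
Apply Markov's inequality with $\theta=(\mathcal E-y)/(2C_1\mathcal E)$ for the lower tail, and with $\theta=-(y-\mathcal E)/(2C_1y)$ for the upper tail. Both bounds follow with $c=1/(4C_1)$. ∎

Part (b) follows from Proposition 1 and the lower tail at $y=mp$.

For (a), take $\alpha=\varepsilon/8$ in Proposition 1 and $y=(1-\varepsilon/4)mp$. The hypothesis gives $\mathcal E_\lambda\le(1-\varepsilon/2)mp$, so $y-\mathcal E_\lambda\ge\varepsilon mp/4$. Both terms in the parentheses of Proposition 1 are then at most $e^{-c\varepsilon^2mp}$. ∎

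### A.5 Lower bound in (c)

The upper tail in Lemma 5 at $y=mp$ yields the implication
$$\mathbb P(T>m)\ge e^{-u}\quad\Longrightarrow\quad\sqrt{\mathcal E_\lambda}\ge\sqrt{mp}-C\sqrt u.\tag{11}$$
We apply it once for each term of $H$.

**Lemma 6.** For all $r>0$,
$$\sqrt{\mathcal E_\lambda}\ge\big(1-C\sqrt{\lambda/r}\big)\sqrt{\log N(r)}-C.$$

*Proof.* We may assume $16\lambda\le r<2$, since the claim is otherwise trivial. Then $p\le2\lambda/r\le1/8$. Take $V\subset S$ from Lemma 2(iii). For distinct $x,y\in V$, conditioning on $\langle a,x\rangle$ gives $\mathbb P(x,y\in Z)\le3p\lambda/r$. Hence
$$\mathbb P(x\notin Z,\ y\notin Z)\le1-2p+3p\lambda/r\le(1-p)^2e^{4p\lambda/r}.$$

Let $m=\lfloor\log|V|/I(\lambda)\rfloor$, and let $Y$ count the points of $V$ left uncovered by $m$ zones. Then $\mathbb EY\ge1$ and $\mathbb EY^2\le2(\mathbb EY)^2e^{4mp\lambda/r}$. By Cauchy–Schwarz,
$$\mathbb P(T>m)\ge\tfrac12e^{-4mp\lambda/r}.$$
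Now (11) gives $\sqrt{\mathcal E_\lambda}\ge(1-C\sqrt{\lambda/r})\sqrt{mp}-C$. Since $I(\lambda)\le p/(1-p)$, we have $mp\ge(1-2\lambda/r)\log N(r)-2$, and the claim follows. ∎

Fix a large absolute constant $Q\ge16$ and put $r=Q\lambda$. Lemma 6 and $\mathcal E_\lambda\ge1$ give $\log N(r)\le C\mathcal E_\lambda$. Lemma 2(i) gives $H(\lambda)\le CH(r)$. The next lemma therefore completes the proof of (c).

**Lemma 7.** For $r=Q\lambda$, we have $\omega(r)^2/r^2\le C\mathcal E_\lambda$.

*Proof.* It suffices to bound $w(W)/r$ for finite nonempty sets $W\subset S\cap B(z,r)$ with $z\in S$. If $r\le1$, set
$$V=\Pi W/r,\qquad\xi_i=\frac{|\langle a_i,z\rangle|}{2r},\qquad b_i=\operatorname{sign}(\langle a_i,z\rangle)\,\Pi a_i.$$
If $r>1$, set $V=W/r$, $\xi_i=0$ and $b_i=a_i$. In both cases:

- $V\subset B(0,1)$ and $\bar w:=w(V)\ge w(W)/r-1$;
- the $b_i$ are independent standard Gaussian vectors in a subspace containing $V$, and are independent of $(\xi_i)$;
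- $\mathbb P(\xi_i\le t)\le4Qpt$ for all $t\ge1$.

Moreover, $T>m$ as soon as some $v\in V$ satisfies
$$\xi_i+\langle b_i,v\rangle\ge1\qquad\text{for all }i\le m.\tag{12}$$
Indeed, the corresponding $x\in W$ then has $|\langle a_i,x\rangle|\ge r>\lambda$. For $r\le1$, this uses $\langle x,z\rangle\ge1/2$.

Assume $\bar w\ge3$, as otherwise there is nothing to prove. Let $K\ge5$ be an absolute constant chosen below, and set
$$m=\Big\lfloor\frac{\bar w^2}{64QK^3p}\Big\rfloor,\qquad J=\{i\le m:\xi_i\le K\},\qquad t_i=\max(K,\xi_i).$$
We have $\mathbb E|J|\le4QKmp$ and
$$\mathbb Ee^{-t_i}=\int_K^\infty e^{-t}\,\mathbb P(\xi_i\le t)\,dt\le4Qp(K+1)e^{-K}.$$
By Markov's inequality, with probability at least $1/2$,
$$|J|\le\frac{\bar w^2}{4K^2}\qquad\text{and}\qquad\sum_{i\le m}e^{-t_i}\le\kappa mp,\quad\text{where }\kappa=16Q(K+1)e^{-K}.$$
Condition on values of $(\xi_i)$ with these properties.

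If $J\ne\emptyset$, let $G=|J|^{-1/2}\sum_{i\in J}b_i$ and let $v$ maximize $\langle G,\cdot\rangle$ over $V$. By (G1), with probability at least $1/2$ we have $\langle G,v\rangle\ge\bar w/2\ge K\sqrt{|J|}$. Condition also on such a $G$. If $J=\emptyset$, fix any $v\in V$. Define
$$\zeta_i=\big\langle b_i-G/\sqrt{|J|},\,v\big\rangle\quad(i\in J),\qquad\zeta_i=\langle b_i,v\rangle\quad(i\notin J).$$
The vectors paired with $v$ here are jointly independent of $G$. So the $\zeta_i$ are conditionally centered and jointly Gaussian, with variances at most $1$.

If $|\zeta_i|\le t_i-1$ for all $i$, then (12) holds. For $t\ge5$, we have $p(t-1)\ge\exp(-e^{-t})$. By (G4),
$$\mathbb P(T>m)\ge\tfrac14e^{-\kappa mp}.$$
Choose $K$ so large that (11) gives $\sqrt{\mathcal E_\lambda}\ge\frac12\sqrt{mp}-C$. Since $mp\ge\bar w^2/(64QK^3)-1$ and $\mathcal E_\lambda\ge1$, we conclude that $\bar w^2\le C\mathcal E_\lambda$. ∎

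### A.6 Proof of (d)

Let $\lambda'>\lambda$, put $p'=p(\lambda')$, and let $Z'$ be a fresh zone of half-width $\lambda'$. For nonempty $W\subset\mathbb S$, the set $\{a:W\subset Z\}$ is closed, symmetric and convex. Its Gaussian measure is $p(b)$ for some $b\in(0,\lambda]$. The function
$$\frac{d\log p(b)}{d\log b}=\Big(\int_0^1e^{b^2(1-u^2)/2}\,du\Big)^{-1}$$
decreases, so $p(b\lambda'/\lambda)/p(b)\ge p'/p$. By (G5),
$$\mathbb P(W\subset Z')\ge\frac{p'}p\,\mathbb P(W\subset Z).\tag{13}$$

By telescoping, the right side of (9) equals
$$\mathbb E\sum_{t<T(U)}\mathbf 1\{U_t\subset\Gamma\}\,\big(\mathcal E_\lambda(U_t)-\mathcal E_\lambda(U_{t+1})\big).$$
All increments are nonnegative. Average this identity over $\Gamma=Z'$ and over $\Gamma=Z$. By (13) and (10), every nonempty $U$ satisfies
$$\mathbb E\big[\mathcal E_\lambda(U)-\mathcal E_\lambda(U\setminus Z')\big]\ge p'.$$

Now cover $S$ by zones of half-width $\lambda'$, and let $T'$ be the covering time. Until time $T'$, each step decreases $\mathcal E_\lambda$ of the uncovered set by at least $p'$ in conditional mean. The total decrease is $\mathcal E_\lambda$. Hence $\mathcal E_\lambda\ge p'\,\mathbb ET'=\mathcal E_{\lambda'}$. ∎

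## B Appendix: Proofs of Corollary 1.1 and Theorems 2 and 3

### B.1 Proof of Corollary 1.1

By (5) and Lemma 2(i), $\mathcal E_1\le C(1+H(2))\le C(1+w(S)^2)$. Thus $\bar\lambda\le1$. Also $\bar\lambda>0$, because $\mathcal E_\lambda\ge1$.

By Theorem 1(d) and the continuity of $p$, we have $\mathcal E_\lambda\le mp(\bar\lambda)$ for $\lambda>\bar\lambda$, and $\mathcal E_\lambda\ge mp(\bar\lambda)$ for $\lambda<\bar\lambda$. The derivative of $p$ is bounded below on $[0,2]$, so
$$p((1+\varepsilon)\bar\lambda)\ge(1+c\varepsilon)p(\bar\lambda),\qquad p((1-\varepsilon)\bar\lambda)\le(1-c\varepsilon)p(\bar\lambda).$$
Apply Theorem 1(a) at $(1+\varepsilon)\bar\lambda$ and Theorem 1(b) at $(1-\varepsilon)\bar\lambda$, and use $p(\bar\lambda)\ge\bar\lambda/2$. ∎

### B.2 Proof of Theorem 2

Here $o(1)$ refers to $m/k\to\infty$ with $\varepsilon$ fixed, uniformly in the other parameters. Put $\lambda_0=\mu/R_0$, so that $mI(\lambda_0)=L\le m$. Then
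$$\lambda_0<0.901,\qquad\frac L{2m}\le\lambda_0\le\frac{2L}m,\qquad\frac kL\le\frac1{\log(m/k)}=o(1).$$

**(a)** Let $\lambda=(1+\varepsilon)\lambda_0\le1$. Convexity gives $mI(\lambda)\ge(1+\varepsilon)L$. Put $r=\min\{\epsilon^*,k/m\}$. By monotonicity of $N$, the bound in (2) extends to $r=\epsilon^*$. Together with Dudley's inequality, it gives
$$\log N(r)\le L,\qquad\omega(r)^2\le Cr^2L,\qquad r/\lambda\le2k/L=o(1).$$

Let $m'=\lfloor(1-\varepsilon/8)m\rfloor$. For large $m/k$, we have $m'\ge(1-\varepsilon/4)m$, and Lemma 3 applies with parameter $\varepsilon/4$ and $m'$ rows. Thus
$$\mathbb P(T>m')\le2\exp\big(L-(1-\varepsilon/4)^2(1+\varepsilon)L\big)\le2e^{-\varepsilon L/3}.$$
Proposition 1 with $\alpha=\varepsilon/16$ now yields
$$F(m,\mu/\lambda)\le(16/\varepsilon)^{2k+1}\big(e^{-\varepsilon m/48}+2e^{-\varepsilon L/3}\big)\le e^{-\varepsilon L/50}$$
once $m/k$ is large enough.

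**(b)** Let $\lambda=(1-\varepsilon)\lambda_0$. Convexity gives $mp\le mI(\lambda)\le(1-\varepsilon)L$. We construct a finite set $S$, so that $\dim(S)=0<k$.

*Case $\epsilon^*\le k/m$.* Let $S$ consist of $\lfloor e^L\rfloor$ orthonormal vectors. Since $e^L=(\epsilon^*)^{-k}$, condition (2) holds. The points are covered independently, so
$$\mathbb P(T\le m)=\big(1-e^{-mI(\lambda)}\big)^{|S|}\le\exp(-e^{\varepsilon L}/2).$$
Proposition 1 gives the claim.

*Case $\epsilon^*>k/m$.* Now $L=k\log(m/k)$. Put
$$r=\frac km\log^2\frac mk<1,\qquad D=\lceil k\rceil,\qquad\rho=\frac{r^{1-k/D}}8\le\frac18.$$
Let $W$ be a maximal subset of $B(0,\rho)\subset\mathbb R^D$ with pairwise distances greater than $r$. Let $S$ be its image under $y\mapsto(y,\sqrt{1-\|y\|^2})$, a map that multiplies distances by factors between $1$ and $2$. Volume comparison gives
$$N(r)=|W|\ge(\rho/r)^D=8^{-D}r^{-k}.$$

It also gives $N(t)\le(1+4\rho/t)^D$ for all $t>0$, while $N(t)=1$ for $t\ge4\rho$. Hence, for $r\le t\le1$,
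$$N(t)\le\max\{1,(8\rho/t)^D\}\le t^{-k}.$$
For $t<r$ we have $N(t)=N(r)\le t^{-k}$. So (2) holds.

Finally, $\lambda/r=o(1)$ and $\log N(r)\ge(1-o(1))L$. Lemma 6 gives $\mathcal E_\lambda\ge(1-o(1))L$. Thus $mp\le(1-\varepsilon/2)\mathcal E_\lambda$ for large $m/k$, and Theorem 1(b) gives the claim. ∎

### B.3 Proof of Theorem 3

Here $n$ is fixed. We have $\omega(r)\le r\sqrt n$, and volume comparison gives
$$0\le\log N(r')-\log N(r)\le n\log(1+2r/r')\qquad(0<r'\le r).\tag{14}$$
Since $S$ is infinite, $N(\lambda)\to\infty$ as $\lambda\to0$. So, for each fixed $t>0$, both $H(t\lambda)$ and $\log N(t\lambda)$ are asymptotic to $\log N(\lambda)$.

Inequality (4), with $\varepsilon$ arbitrarily small, gives $\limsup\mathcal E_\lambda/\log N(\lambda)\le1$. Lemma 6, with $r=t\lambda$ and $t$ arbitrarily large, gives $\liminf\mathcal E_\lambda/\log N(\lambda)\ge1$.

Let $L_m=\log N(1/m)$. Then $L_m\to\infty$ and $L_m=O(\log m)$. Fix $\theta>0$ and put $\lambda_m=\theta\sqrt{\pi/2}\,L_m/m$, which tends to $0$. By (14), $\log N(\lambda_m)=L_m-O(\log L_m)$. Therefore
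$$\mathcal E_{\lambda_m}\sim L_m,\qquad mp(\lambda_m)\sim\theta L_m.$$
Since $d$ is fixed, Theorem 1 shows that $F(m,\mu/\lambda_m)$ tends to $0$ if $\theta>1$ and to $1$ if $\theta<1$. This is the stated convergence of $R_m^*$. ∎
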